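# Two-Way Partial AUC and the Limits of Paired Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-way partial AUC (pAUC) was proposed as a more efficient criterion for comparing two classifiers on the same subjects. This paper determines how efficient such a comparison can be. We assume continuous scores, fixed true and false positive rate (TPR, FPR) constraints, and $N$ subjects in two groups of comparable size. The classifiers order a diseased and a non-diseased subject differently with probability at most $\tau$, where $\tau\ge 1/N$ is small. The difference of their AUCs is then estimable with error of order $\sqrt{\tau/N}$. For two-way pAUC, this benefit of pairing can vanish. Over unrestricted ROC curves, with $N^{-1/2}\ll\tau\ll1$, we find the minimax risk with its exact constant, and it does not depend on $\tau$. We also find the local minimax rate at every ROC curve with positive two-way pAUC. The empirical estimator attains both bounds. For concave curves, two-way pAUC recovers the rate of AUC, whereas no method does so for FPR pAUC. Finally, along a sequence of smooth null distributions, the bootstrap test of equal two-way pAUCs rejects with probability tending to one.

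**Keyword**: ROC curve; Partial AUC; Paired design; Minimax lower bound; Bootstrap.

# 1 Introduction

A new diagnostic test is often a small modification of an existing one. The two are evaluated on the same subjects, so that most of the sampling error cancels from their difference. For the area under the ROC curve (AUC), this is the basis of the standard comparison methods (1; 2). The cancellation needs no assumption on the curves. If the tests order a random diseased and non-diseased pair differently with probability $\tau$, the difference of their empirical AUCs has variance at most $\tau/\min(m,n)$, where $m$ and $n$ are the group sizes.

Often only a part of the ROC curve is clinically relevant (3). Yang, Lu, Lyu and Hu (4) introduced two-way pAUC, the area under the curve inside the window FPR $\le p$, TPR $\ge q$. They gave a nonparametric estimator and a bootstrap test for two correlated classifiers. Using diagrams and simulations, they argued that it compares classifiers more efficiently than FPR pAUC, whose lower FPR limit is the point where the curve reaches TPR $q$. Wechsung and Konietschke (5) extended the test to factorial designs, and gave evidence for the conjecture that it is also more efficient than AUC. The limit theorems of both papers concern a fixed distribution. They do not show how much cancellation can be guaranteed, or whether another method would do better.

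In this paper, we answer these questions by matching lower and upper bounds. We assume continuous scores, fixed $p,q\in(0,1)$, comparable $m$ and $n$, and a small bound $\tau\ge1/N$ on the discordance probability, where $N=m+n$.

1. Over unrestricted curves, if $N^{-1/2}\ll\tau\ll1$, the minimax mean squared error for the difference of two-way pAUCs is asymptotic to
$$\frac{p^2q(1-q)}{m}+\frac{(1-q)^2p(1-p)}{n}.$$
2. At every curve with positive two-way pAUC, the local minimax rate is given by an explicit modulus. It measures how long the curve stays near the edges of the window.
3. We find the order of the smallest detectable difference in AUC, two-way pAUC and FPR pAUC over unrestricted, concave and regular concave curves. One of these nine rates requires $N\ge\tau^{-3/2}$. Two-way pAUC beats FPR pAUC by an unbounded factor in all three models. It matches AUC under concavity, and can lose to it by an unbounded factor otherwise.
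4. The bootstrap test of (4) has worst-case size tending to one, even over distributions with positive smooth densities.

We know of no earlier minimax bounds for these paired problems, but several ideas have precedents. Clémençon and Vayatis (6) showed how empirical quantiles enter the variance of a difference of ranking criteria, and used margin conditions to obtain upper bounds. Our modulus refines a condition of that type. Avikainen (7) proved that the indicators of two variables at $L^1$ distance $\tau$, one with bounded density, differ with probability $O(\sqrt\tau)$, and that this is sharp. We adapt his inequality and his swapping example for FPR pAUC. Bootstrap failure for nonsmooth functionals is also a known phenomenon (8).

Section 2 explains the mechanism, Section 3 sets up the problem, and Section 4 states the theorems. Section 5 gives a numerical bound on power, and Section 6 concludes. All proofs of the theorems are in the Supplementary Material.

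# 2 Graphical representation

The edges of the window correspond to two unknown thresholds. Estimating them moves the window, relative to the curves, by about $N^{-1/2}$. Two informal scenarios show what this does to a comparison.

```
 TPR
  1 +-------------+--+--+------
    |             1  :  2
    |   window    1  :  2
    |11111111111111  :  2
  q +................:  2
    |22222222222222222222
    |
    +----------------+--------- FPR
                     p
```

Figure 1: A least favourable pair of ROC curves, marked 1 and 2. The area between them is of order $\tau$.

**Scenario 1:** In Figure 1, one curve runs just inside the window and the other just outside. Moving the window changes the first area and leaves the second at zero. None of the error cancels, although the classifiers nearly agree. If the curves cross the edges at a positive angle, only a short part of each edge lies between them, and most of the error cancels.

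**Scenario 2:** FPR pAUC adds a rectangle of height $q$, whose width depends on the single point where the curve reaches $q$. Two concave curves enclosing area $\tau$ can have these points of order $\sqrt\tau$ apart. A very local difference between the curves therefore affects the whole rectangle, and the data must locate it exactly.

# 3 Methodology

## 3.1 Nonparametric Estimation

Let $(X_1,X_2)$ be the two scores of a diseased subject and $(Y_1,Y_2)$ those of an independent non-diseased subject. Write $P$ for their joint law. The marginal distribution functions $F_k$ and $G_k$ are continuous, with survival functions $S_{F_k}$ and $S_{G_k}$. We observe $m$ diseased and $n$ non-diseased subjects, all independent.

The ROC curve $R_k$ is the distribution function of $Z_k=S_{G_k}(X_k)$. Its inverse is $Q_k(v)=\inf\{u\in[0,1]:R_k(u)\ge v\}$. For a curve $R$ with inverse $Q$, the AUC is $\int_0^1R$. The two-way pAUC and the FPR pAUC of (4) are
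$$U(R)=\int_0^p\{R(u)-q\}_+\,du,\qquad A(R)=U(R)+q\{p-Q(q)\}_+ .$$
The parameters of interest are
$$\theta=U(R_1)-U(R_2),\qquad \theta_{\rm FPR}=A(R_1)-A(R_2),\qquad \theta_{\rm AUC}=\int_0^1(R_1-R_2).$$
The estimators $\hat\theta$, $\hat\theta_{\rm FPR}$ and $\hat\theta_{\rm AUC}$ substitute the empirical ROC curves.

**Remark 3.1.** *The empirical two-way pAUC and the trimmed Mann–Whitney statistic of (4) count the same cells of an $m\times n$ grid, apart from at most two rows and two columns. They differ by $O(1/N)$, and our results hold for both.*

## 3.2 Minimax Comparison

The *discordance* of the two classifiers is
$$d(P)=P\{I(X_1>Y_1)\ne I(X_2>Y_2)\}.$$
We use three nested models.

- The *unrestricted* model $\mathcal P(\tau)$ consists of all $P$ with $d(P)\le\tau$.
- The *concave* model also requires $R_1$ and $R_2$ to be concave on $[0,1]$.
- The *regular* model further requires, for $k=1,2$, that $Q_k(q)\le p-1/M$, and that $Q_k$ be twice differentiable on $[q-1/M,q+1/M]$ with $1/M\le Q_k'\le M$ and $|Q_k''|\le M$. Here $M$ is any fixed constant that is sufficiently large in terms of $p$ and $q$.

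The *detection boundary* of a parameter in a model is the infimum of the $\varepsilon>0$ for which some test has level at most $0.05$ wherever the parameter is zero, and power at least $0.95$ wherever its absolute value is at least $\varepsilon$.

To describe how long a curve stays near the two edges, put
$$\ell_R(H)=\big|\{u\in[0,p]:|R(u)-q|<H\}\big|,\qquad \ell_R^*(H)=\big|\{v\in[q,1]:|Q(v)-p|<H\}\big|,$$
where the outer bars denote length. Define
$$w_R=\inf_{H>0}\Big\{\ell_R(H)+\frac\tau H\Big\},\qquad w_R^*=\inf_{H>0}\Big\{\ell_R^*(H)+\frac\tau H\Big\},\qquad \omega_R(\tau)=\sqrt\tau+w_R+w_R^*.$$

# 4 Main Theorems

**Assumption 4.1.** *The constraints $p,q\in(0,1)$ are fixed, and $\min(m,n)\ge\kappa N$ for a fixed $\kappa>0$.*

**Assumption 4.2.** *$1/N\le\tau\le\tau_0$, where $\tau_0>0$ is a sufficiently small constant.*

The positive constants $c$, $C$ and $\tau_0$ depend only on $p,q,\kappa$, and on $M$ or $u_0$ where these appear. Infima over $\tilde\theta$ include all estimators, even those that know $\tau$. Let $\|\cdot\|_2$ denote root mean square, and put
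$$\sigma^2_{m,n}=\frac{p^2q(1-q)}{m}+\frac{(1-q)^2p(1-p)}{n}.$$

**Theorem 4.1.** *Under Assumptions 4.1 and 4.2,*
$$\sigma_{m,n}^2\Big(1-C\tau-\frac{C}{N\tau^2}\Big)\le\inf_{\tilde\theta}\sup_{\mathcal P(\tau)}E(\tilde\theta-\theta)^2\le\sup_{\mathcal P(\tau)}E(\hat\theta-\theta)^2\le\sigma_{m,n}^2(1+C\sqrt\tau).$$
*The bounds remain true if all four marginals are required to have positive, infinitely differentiable densities.*

Thus $\hat\theta$ is asymptotically minimax, with the exact constant, when $\tau\to0$ and $N\tau^2\to\infty$. For example, take $m=n$ and $p=q=1/2$. The risk is then asymptotic to $1/(8m)$, while that of $\hat\theta_{\rm AUC}$ is at most $\tau/m$.

The next theorem shows which curves cause the loss. Let $\mathcal N(R,\tau)$ be the set of $P\in\mathcal P(\tau)$ whose first curve is within Lévy distance $\delta=N^{-1/2}$ of $R$. This means that $R(u-\delta)-\delta\le R_1(u)\le R(u+\delta)+\delta$ for all real $u$.

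**Theorem 4.2.** *Fix $u_0>0$. Under Assumptions 4.1 and 4.2, every ROC curve $R$ with $U(R)\ge u_0$ satisfies*
$$c\,r\le\inf_{\tilde\theta}\sup_{\mathcal N(R,\tau)}\|\tilde\theta-\theta\|_2\le\sup_{\mathcal N(R,\tau)}\|\hat\theta-\theta\|_2\le C\,r,\qquad r=\min\Big\{\tau,\frac{\omega_R(\tau)}{\sqrt N}\Big\}.$$

No smoothness or shape condition is imposed on $R$, and $\hat\theta$ uses neither $R$ nor $\tau$.

**Remark 4.1.** *The AUC rate corresponds to $\omega_R(\tau)=O(\sqrt\tau)$ as $\tau\to0$. This holds if and only if $\ell_R(H)+\ell_R^*(H)=O(H)$ as $H\to0$. For sufficiency take $H=\sqrt\tau$. For necessity, $w_R<K\sqrt\tau$ forces $\ell_R(\sqrt\tau/K)\le K\sqrt\tau$, and likewise for $\ell_R^*$. Intermediate rates also occur: if $\ell_R(H)+\ell^*_R(H)\asymp H^{1/\gamma}$ with $\gamma\ge1$, then $\omega_R(\tau)\asymp\tau^{1/(\gamma+1)}$.*

We now compare the three measures.

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, the detection boundaries have the following orders, with matching upper and lower bounds. The entry marked $\dagger$ also assumes $N\ge\tau^{-3/2}$.*

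| Measure | Regular | Concave | Unrestricted |
|---|---|---|---|
| AUC | $\sqrt{\tau/N}$ | $\sqrt{\tau/N}$ | $\sqrt{\tau/N}$ |
| Two-way pAUC | $\sqrt{\tau/N}$ | $\sqrt{\tau/N}$ | $\min(\tau,1/\sqrt N)$ |
| FPR pAUC | $\tau^{1/4}/\sqrt N\ \ \dagger$ | $1/\sqrt N$ | $1$ |

Solving for $N$ gives the number of subjects needed to detect a difference $\varepsilon\le c\tau$. For concave curves it is of order $\tau/\varepsilon^2$ with two-way pAUC and $1/\varepsilon^2$ with FPR pAUC. Regularity reduces the latter only to $\sqrt\tau/\varepsilon^2$. In this sense the advantage over FPR pAUC claimed in (4) holds against every possible test. The advantage over AUC conjectured in (5) cannot hold uniformly over unrestricted curves.

Finally, the bootstrap test of (4) rejects $\theta=0$ when $|\hat\theta|>z_{1-\alpha/2}\,\widehat{\rm se}$. Here $\widehat{\rm se}$ is the standard deviation of $B\ge2$ replicates of $\hat\theta$, obtained by resampling subjects within each group.

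**Theorem 4.4.** *Under Assumption 4.1, there are laws $P_N$ with $\theta(P_N)=0$ and positive, infinitely differentiable marginal densities, under which the bootstrap test rejects with probability tending to one. This holds for every fixed $\alpha\in(0,1)$ and every sequence $B=B_N\ge2$.*

Each $P_N$ satisfies Assumptions 4.1 and 4.2 of (4). Hence the pointwise approximation in Theorem 4.2 of (4) cannot be made uniform under those assumptions.

# 5 Numerical Study

A two-point argument also bounds the power attainable in Case 2 of (4). There $X_1,Y_1,X_2,Y_2$ are normal with unit variances and means $1,-0.4,0.3,-0.5$. No correlation is specified, and we take the four samples to be independent.

The two mean separations differ by $0.6$. The nearest normal model with equal separations has identical ROC curves, and lies at Mahalanobis distance $D=0.6/\sqrt{2/m+2/n}$ for the full sample. By the Neyman–Pearson lemma, a test of level $0.05$ at that model has power at most $\Phi(D-z_{0.95})$.

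Table 1: The power bound and the powers reported in Table 2 of (4).

| $m=n$ | Bound for any test | Reported, AUC | Reported, two-way pAUC |
|---|---|---|---|
| 30 | 0.50 | 0.329 | 0.920 |
| 50 | 0.68 | 0.496 | 0.976 |
| 80 | 0.85 | 0.694 | 0.994 |

Note: The bound is calculated, not simulated. If the scores in (4) were generated independently, the last column cannot be the power of a level $0.05$ test.

# 6 Discussion

For nearly concordant classifiers, the empirical two-way pAUC cannot be improved in local rate. In the range $N^{-1/2}\ll\tau\ll1$, its worst-case constant cannot be improved either. Precision is governed by the position of the window: a constraint placed along a flat or vertical part of the ROC curve can remove the benefit of pairing. The modulus $\omega_R$ quantifies this effect and may guide the choice of constraints.

Our results concern fixed windows and worst-case performance, with each measure tested against its own null hypothesis. They are compatible with two-way pAUC being more powerful than AUC at particular alternatives. The tests attaining Theorem 4.3 use the model and $\tau$ to set their critical values. We have not determined the exact constant at $\tau\asymp N^{-1/2}$, or the entry $\dagger$ for $N<\tau^{-3/2}$.

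# Supplementary Material

Section S.1 contains the key lemmas. Sections S.2–S.5 prove Theorems 4.1–4.4 in order. Throughout, $\delta=N^{-1/2}$, and $c_0\in(0,1/4]$ is a sufficiently small constant.

## S.1 Key Lemmas

The variables $V_k=S_{F_k}(X_k)$ and $W_k=S_{G_k}(Y_k)$ are uniform. Almost surely,
$$Z_k=Q_k(V_k),\qquad S_{F_k}(Y_k)=R_k(W_k),\qquad I(X_k>Y_k)=I(Z_k\le W_k).$$

*Reflection* is the substitution
$$(X_k,Y_k,m,n,p,q)\mapsto(-Y_k,-X_k,n,m,1-q,1-p).$$
It transforms the ROC plane by $(u,v)\mapsto(1-v,1-u)$. It preserves $d$, $\theta$, $\hat\theta$ and Lévy distance, and it exchanges $\ell_R$ with $\ell_R^*$.

The supremum distance $\Delta$ between a distribution function and its empirical version from $m$ observations satisfies $P(\Delta>t)\le2e^{-2mt^2}$ (9). Hence $E\Delta^2\le1/m$.

**Lemma S.1.1.** *(i) We have*
$$\int_0^1|R_1-R_2|=\int_0^1|Q_1-Q_2|\le E|Z_1-Z_2|\le d(P),\qquad E|R_1(W_1)-R_2(W_2)|\le d(P).$$

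*(ii) Let $R_1,R_2$ be any distribution functions on $[0,1]$. Let $V$ have a continuous distribution function $T$ on $[0,1]$, and let $W$ be independent and uniform. The scores*
$$X_k=-V-Q_k(V),\qquad Y_k=-W-R_k(W)$$
*have continuous marginals, ROC curves $T\circ R_k$, and discordance $\int_0^1|T\circ R_1-T\circ R_2|$.*

*Proof.* (i) Both integrals equal the area between the curves. This is at most $\int_0^1E|I(Z_1\le u)-I(Z_2\le u)|\,du=E|Z_1-Z_2|$. The remaining bounds follow from Jensen's inequality, since $Z_k=P(Y_k>X_k\mid X_1,X_2)$ and $R_k(W_k)=P(X_k>Y_k\mid Y_1,Y_2)$.

(ii) The scores are strictly decreasing in $V$ or $W$, so they have no atoms. The inequalities $V\le R_k(W)$ and $Q_k(V)\le W$ are equivalent. Almost surely, they therefore hold exactly when $X_k>Y_k$. This gives $Z_k=Q_k(V)$ and both formulas. $\square$

Let $\tilde R_k$ be the empirical distribution function of the $m$ unobserved values of $Z_k$. Put $\Lambda_k=U(\tilde R_k)-U(R_k)$, and let $\Lambda_k^*$ be the same quantity after reflection. Then $\Lambda=\Lambda_1-\Lambda_2$ depends only on the diseased sample, and $\Lambda^*=\Lambda_1^*-\Lambda_2^*$ only on the non-diseased sample.

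**Lemma S.1.2.** $\|\hat\theta-\theta-\Lambda-\Lambda^*\|_2\le3/\sqrt{mn}$.

*Proof.* Fix one classifier and drop its index. The functional
$$\mathcal U(F,G)=\int_0^p\!\!\int_q^1I\{F^{-1}(1-v)>G^{-1}(1-u)\}\,dv\,du=\int_0^p\big[S_F\{G^{-1}(1-u)\}-q\big]_+du$$
is invariant under reflection. With $F_m,G_n$ the empirical distributions, this classifier's contribution to the remainder is
$$\begin{aligned}\rho&=\mathcal U(F_m,G_n)-\mathcal U(F,G_n)-\mathcal U(F_m,G)+\mathcal U(F,G)\\&=\int_0^p\varphi\{G_n^{-1}(1-u)\}\,du-\int_0^p\varphi\{G^{-1}(1-u)\}\,du,\end{aligned}$$
where $\varphi=(S_{F_m}-q)_+-(S_F-q)_+$. Note that $|\varphi|\le\Delta=\sup|F_m-F|$.

Condition on the diseased sample, and consider $n^{-1}\sum_j\varphi(Y_j)I\{S_G(Y_j)\le p\}$. This sum runs over the $K$ largest non-diseased scores, where $K\sim{\rm Bin}(n,p)$. It therefore differs from the first integral by at most $\Delta|K/n-p|$. Its conditional mean is the second integral, and its conditional variance is at most $\Delta^2/n$. Hence $\|\rho\|_2\le\tfrac32\|\Delta\|_2/\sqrt n\le\tfrac32/\sqrt{mn}$. Add the bounds for the two classifiers. $\square$

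The variables $\Lambda$ and $\Lambda^*$ need not be centred. To obtain the exact constant we use the norm
$$\|\xi\|_\circ=\{E\xi^2+(E\xi)^2\}^{1/2}\le\sqrt2\,\|\xi\|_2 .$$
Independence and $2ab\le a^2+b^2$ give
$$E(\Lambda+\Lambda^*)^2\le\|\Lambda\|_\circ^2+\|\Lambda^*\|_\circ^2.\tag{S.1}$$

**Lemma S.1.3.** *If $d(P)\le\tau$, then for every $H>0$, with $s_H^2=\min\{1,q(1-q)+H\}$,*
$$\|\Lambda\|_\circ\le\sqrt{\frac{2\tau}m}+\min\Big\{\sqrt2\,\tau,\ \frac{s_H\,\ell_{R_1}(H)+2\sqrt2\,\tau/H}{\sqrt m}\Big\}.$$

*Proof.* For each $u$, put $x_k=R_k(u)-q$, $e_k=\tilde R_k(u)-R_k(u)$, and
$$g_u(e)=(x_1+e)_+-(x_1)_+-(x_2+e)_++(x_2)_+ .$$
Then $|\Lambda-\int_0^pg_u(e_1)\,du|\le\int_0^1|e_1-e_2|\,du$. Moreover,
$$E\Big(\int_0^1|e_1-e_2|\,du\Big)^2\le\int_0^1E(e_1-e_2)^2du\le\frac{E|Z_1-Z_2|}m\le\frac\tau m .$$
This accounts for the first term.

We have $g_u(0)=0$. Up to sign, $g_u'$ is the indicator of the interval between $-x_1$ and $-x_2$. Hence $|g_u|\le|x_1-x_2|$, and Lemma S.1.1 gives the first bound in the minimum. For the second bound we split $[0,p]$ into two sets.

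*The set where $|x_1|\ge H$.* With $\Delta=\sup_u|e_1|$, we claim that
$$|g_u(e_1)|\le2\Delta|x_1-x_2|/H.$$
This is clear if $\Delta\ge H/2$. Otherwise $g_u(e_1)\neq0$ forces $|x_1-x_2|\ge H/2$, and the claim follows from $|g_u(e_1)|\le\Delta$. This set contributes at most $2\sqrt2\,\tau/(H\sqrt m)$ to the norm.

*The set where $|x_1|<H$.* Choose the sign so that $\pm g_u$ is nondecreasing, and let $\xi=\pm g_u(e_1)$. Since $g_u$ is 1-Lipschitz and vanishes at zero, $\xi(e_1-\xi)\ge0$. Since $Ee_1=0$,
$$Ee_1^2\ge E\xi^2+E(e_1-\xi)^2\ge E\xi^2+(E\xi)^2 .$$
Thus $\|g_u(e_1)\|_\circ^2\le R_1(u)\{1-R_1(u)\}/m\le s_H^2/m$. This set has length $\ell_{R_1}(H)$, and Minkowski's inequality completes the proof. $\square$

Under Assumption 4.2, $1/N\le\sqrt{\tau/N}\le\tau$. Lemmas S.1.2 and S.1.3 and reflection therefore give, for every $P\in\mathcal P(\tau)$,
$$\|\hat\theta-\theta\|_2\le C\big\{\delta\sqrt\tau+\min(\tau,\delta w_{R_1})+\min(\tau,\delta w^*_{R_1})\big\}.\tag{S.2}$$

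The last lemma is Le Cam's two-point method.

**Lemma S.1.4.** *Suppose $P^0$ and $P^1$ have the same non-diseased law, and their diseased laws have $\chi^2$ divergence at most $1/(2N)$. Let a parameter take the values $\psi^0$ and $\psi^1$ at these laws. Then every estimator has root mean squared error at least $|\psi^1-\psi^0|/4$ at one of them. If $\psi^0=0$, the detection boundary in any model containing both is at least $|\psi^1|$.*

*Proof.* The total variation distance between the samples is at most $\frac12\{(1+\frac1{2N})^m-1\}^{1/2}\le\frac12$. So a test of level $0.05$ at $P^0$ has power at most $0.55$ at $P^1$. Also, the two probabilities of an estimation error of at least $|\psi^1-\psi^0|/2$ sum to at least $1/2$. $\square$

In our applications, the scores are the same functions of latent variables under both laws. It then suffices to bound the divergence of the latent variables.

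We often change the law of $V$ from uniform to $T_x$, the piecewise linear distribution function through $(0,0)$, $(q-x,q)$ and $(1,1)$. Suppose $0<x\le c_0\delta$. Then $T_x$ is concave, 2-Lipschitz, and within $x$ of the identity. Its divergence from the uniform law is
$$\frac{x^2}{(q-x)(1-q+x)}\le\frac1{2N}.$$
Finally,
$$\{T_x(v)-q\}_+=\beta\,(v-q+x)_+,\qquad\beta=\frac{1-q}{1-q+x}\ge\frac12 .\tag{S.3}$$

## S.2 Proof of Theorem 4.1

*Upper bound.* Take $H=\sqrt\tau$ in Lemma S.1.3 and use $\ell_{R_1}\le p$. This gives
$$\|\Lambda\|_\circ^2\le\frac{p^2q(1-q)}m(1+C\sqrt\tau).$$
By reflection, $\|\Lambda^*\|_\circ^2\le n^{-1}(1-q)^2p(1-p)(1+C\sqrt\tau)$. Now apply (S.1) and Lemma S.1.2, whose remainder is at most $C/N\le C\sqrt\tau\,\sigma_{m,n}$.

*Lower bound.* Let $\eta=\tau/8$ and $|x|,|y|\le\eta$. Draw the score vectors from the following table, and add an independent uniform $(0,1)$ variable to each score.

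| Diseased | Probability | Non-diseased | Probability |
|---|---|---|---|
| $(4,4)$ | $q-\eta+x$ | $(3,3)$ | $p-\eta+y$ |
| $(4,2)$ | $2\eta$ | $(1,3)$ | $2\eta$ |
| $(2,2)$ | $1-q-\eta-x$ | $(1,1)$ | $1-p-\eta-y$ |

A discordant pair must involve the middle row, so $d\le\tau/2$. The curves are those of Figure 1:

- $R_1=q+\eta+x$ on $[0,p-\eta+y)$, and $R_1=1$ afterwards;
- $R_2=q-\eta+x$ on $[0,p+\eta+y)$, and $R_2=1$ afterwards.

Hence $U(R_2)=0$ and
$$\theta=(p-\eta+y)(\eta+x)+(\eta-y)(1-q).$$

Consider the submodel
$$x=s\,pq(1-q)N/m,\qquad y=-s\,(1-q)p(1-p)N/n,\qquad|s|\le c\tau.$$
Differentiating $\theta$, and computing the multinomial Fisher information of the whole sample, gives uniformly in $s$
$$\theta'(s)=N\sigma_{m,n}^2\{1+O(\tau)\},\qquad\mathcal I(s)=N^2\sigma_{m,n}^2\{1+O(\tau)\}.$$

The van Trees inequality (10) states that, for a smooth prior density $\lambda$ vanishing at the ends of the parameter interval, the Bayes risk is at least
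$$\frac{(\int\theta'\lambda)^2}{\int\mathcal I\lambda+\int(\lambda')^2/\lambda}.$$
A squared cosine prior has $\int(\lambda')^2/\lambda\le C/\tau^2$. Since $N^2\sigma^2_{m,n}\asymp N$, the lower bound follows.

*Smooth densities.* Add independent $N(0,\varsigma^2)$ noise to all scores. Any estimator based on the noisy data is a randomized estimator based on the original data. As $\varsigma\to0$, the discordance between each classifier and its noisy version tends to zero, uniformly in $s$. Hence the noisy laws eventually lie in $\mathcal P(\tau)$. By Lemma S.1.1, their values of $\theta$ converge uniformly to $\theta(s)$. Letting $\varsigma\to0$ gives the same lower bound. $\square$

## S.3 Proof of Theorem 4.2

The rate $r$ is within a factor of three of
$$\delta\sqrt\tau+\min(\tau,\delta w_R)+\min(\tau,\delta w_R^*).\tag{S.4}$$

*Upper bound.* Suppose $H\ge2\delta$. Remove length $\delta$ from each end of the interval $\{u\in[0,p]:|R_1(u)-q|<H/2\}$. The Lévy condition gives $|R-q|<H$ on the interior of what remains. Hence $\ell_{R_1}(H/2)\le\ell_R(H)+2\delta$. If instead $H<2\delta$, then $\tau\le2\delta\tau/H$. Taking the infimum over $H$ gives
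$$\min(\tau,\delta w_{R_1})\le2\min(\tau,\delta w_R)+2\delta^2 .$$
The same holds after reflection, and (S.2) gives the result.

*Lower bound, first term of (S.4).* Realize the pair $(R,R)$ by Lemma S.1.1(ii), with $V$ uniform. Independently, with probability $\pi$, replace $X_2$ by $-3-V$. Then $R_1=R$, $R_2=(1-\pi)R$ on $[0,1)$, and $d\le\pi$.

Take $\pi^0=\tau/2$ and $\pi^1=\tau/2+c_0\delta\sqrt\tau\le\tau$. The divergence is at most $4c_0^2/N$. Since $U\{(1-\pi^1)R\}\ge u_0-\tau\ge u_0/2$, the set $\{u\in[0,p]:(1-\pi^1)R(u)>q\}$ has length at least $u_0/2$. Therefore
$$\theta^1-\theta^0\ge(\pi^1-\pi^0)qu_0/2\ge c\,\delta\sqrt\tau,$$
and Lemma S.1.4 applies.

*Lower bound, second term of (S.4).* Write $w=w_R$. We may assume $w>\sqrt\tau$, since otherwise the first term dominates. Put $H=2\tau/w$, so that $H<2\sqrt\tau<\min(q,1-q)$. Let $t_0<t_1$ be the endpoints of the interval $\{u\in[0,p]:|R(u)-q|<H\}$, and let $\ell=t_1-t_0$. The definition of $w$ gives $\ell\ge w/2$, and so $H\ell\ge\tau$.

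Define $R^-$ and $R^+$ to equal $R$ outside $[t_0,t_1)$. On that interval put
$$R^-=q-H,\qquad R^+=\max(R,q).$$
To the left of $t_0$ we have $R\le q-H$. We also have $R(t_1)\ge q$; when $t_1=p$, this follows from $U(R)>0$. So $R^-$ and $R^+$ are distribution functions. Each is within $L^1$ distance $2H\ell$ of $R$.

Let $x=\min(H,c_0\delta)$. For a curve $R'$ with inverse $Q'$, put
$$J(R')=\int_0^p\{(R'-q+x)_+-(R'-q)_+\}\,du=\int_{q-x}^q\{p-Q'(v)\}_+\,dv .$$
Since $J(R^+)-J(R^-)=x\ell$, one of the two curves, say $\bar R$, satisfies $|J(\bar R)-J(R)|\ge x\ell/2$. Let $\bar Q$ be its inverse, and define $R_2$ through
$$Q_2=(1-\gamma)Q+\gamma\bar Q,\qquad\gamma=\frac{\tau}{4H\ell}\le\frac14 .$$
Both $Q$ and $\bar Q$ are at most $p$ on $[q-x,q]$, so $J$ is affine along this mixture. Consequently
$$\int_0^1|R-R_2|\le\frac\tau2,\qquad|J(R)-J(R_2)|\ge\frac{\gamma x\ell}2=\frac{xw}{16}.$$

Realize $(R,R_2)$ by Lemma S.1.1(ii), with $V$ uniform under $P^0$ and $V\sim T_x$ under $P^1$. Both laws lie in $\mathcal N(R,\tau)$. By (S.3), $\theta^1=\beta\{\theta^0+J(R)-J(R_2)\}$. Using $|\theta^0|\le\tau/2$, $w>\sqrt\tau$ and $\tau\le\tau_0$, we obtain
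$$|\theta^1-\theta^0|\ge\beta x\Big\{\frac w{16}-\frac{\tau}{2(1-q)}\Big\}\ge c\,xw\ge c\min(\tau,\delta w).$$
Lemma S.1.4 gives the second term of (S.4), and reflection gives the third. $\square$

## S.4 Proof of Theorem 4.3

### Upper bounds

Suppose an estimator has error at most $b$ with probability at least $0.95$ throughout a model. Rejecting when its absolute value exceeds $b$ shows that the detection boundary is at most $2b$. It therefore suffices to bound estimation errors.

*AUC.* The statistic $\hat\theta_{\rm AUC}$ is an average, over matchings of the two samples, of means of $\min(m,n)$ independent copies of $I(X_1>Y_1)-I(X_2>Y_2)$. It is unbiased, with variance at most $\tau/\min(m,n)$.

*Two-way pAUC.* The unrestricted entry follows from (S.2) and $w_R,w_R^*\le1$. If $R_1$ is concave, its slope at $u$ lies between $\{1-R_1(u)\}/(1-u)$ and $1/u$. For small $H$, this gives $\ell_{R_1}(H)\le4H/(1-q)$ and $\ell^*_{R_1}(H)\le4H/p$. Taking $H=\sqrt\tau$ and using (S.2) gives the other two entries.

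*FPR pAUC.* The unrestricted entry is trivial. In the other two models the error of $\hat\theta$ is $O_p(\delta\sqrt\tau)$, so it remains to treat the rectangles. All $O_p$ terms below are uniform over the model.

Put $t_k=Q_k(q)$. Let $\mathbb V_k$ and $\mathbb W_k$ be the empirical distribution functions of $V_k$ and $W_k$, and let $\hat q_k=\mathbb V_k^{-1}(q)$. The empirical version of $t_k$ is $\hat t_k=\mathbb W_k\{Q_k(\hat q_k)\}$.

In the concave model, $Q_k$ is convex and nondecreasing with values in $[0,1]$. Hence $|Q_k(v)-Q_k(q)|\le|v-q|/(1-q)$. It follows that $\hat t_k-t_k=O_p(\delta)$, as required.

For the regular model we use the Bahadur–Kiefer representation for a uniform sample (11):
$$\hat q_k-q=-\{\mathbb V_k(q)-q\}+O_p(m^{-3/4}).$$
Given the diseased sample, the increment of $\mathbb W_k(u)-u$ between $t_k$ and $Q_k(\hat q_k)$ has mean zero. Its variance is at most $|Q_k(\hat q_k)-t_k|/n=O_p(N^{-3/2})$. Taylor's formula now gives
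$$\hat t_k-t_k=\{\mathbb W_k(t_k)-t_k\}-Q_k'(q)\{\mathbb V_k(q)-q\}+O_p(N^{-3/4}).\tag{S.5}$$

Let $D=Q_1-Q_2$, so that $\int|D|\le\tau$. For $h\le1/M$,
$$\int_{-h}^hD(q+s)\,ds=2hD(q)+O(h^2),\qquad\int_{-h}^hsD(q+s)\,ds=\tfrac23h^3D'(q)+O(h^4).$$
Taking $h=\tau^{1/2}$ in the first identity gives $|t_1-t_2|\le C\tau^{1/2}$. Taking $h=\tau^{1/3}$ in the second gives $|D'(q)|\le C\tau^{1/3}$.

Almost surely, $\{V_k\le q\}=\{Z_k\le t_k\}$ and $\{W_k\le t_k\}=\{R_k(W_k)\le q\}$. The variable $Z_1$ has density at most $M$ near $t_1$, and $R_1(W_1)$ has density at most $M$ near $q$. For small $h$, Lemma S.1.1(i) and Markov's inequality yield
$$\begin{aligned}P\{I(V_1\le q)\ne I(V_2\le q)\}&\le\tau/h+2M(h+|t_1-t_2|),\\P\{I(W_1\le t_1)\ne I(W_2\le t_2)\}&\le\tau/h+2Mh.\end{aligned}$$
Both are $O(\sqrt\tau)$ at $h=\sqrt\tau$. Subtracting the two versions of (S.5) therefore gives
$$(\hat t_1-\hat t_2)-(t_1-t_2)=O_p(\delta\tau^{1/4}+\delta\tau^{1/3}+N^{-3/4})=O_p(\delta\tau^{1/4}).$$
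Finally, $t_k\le p-1/M$ and $N\ge1/\tau_0$. So both $\hat t_k$ are below $p$ with probability at least $0.99$, and on that event the positive parts can be dropped.

### Lower bounds

Each construction gives a null law and an alternative to which Lemma S.1.4 applies. A lower bound for one model also holds for every larger model. We use the base curve
$$R_0(u)=\min\{1,\sqrt{2u/p}\},\qquad Q_0(v)=pv^2/2.$$
Unless stated otherwise, $V$ and $W$ are independent and uniform.

*(a) AUC and two-way pAUC, regular model.* Let $Y_1=Y_2=-W$. Give each diseased subject an independent label $K\in\{0,1,2\}$, with $P(K=k)=\pi_k$ for $k=1,2$. Set $X_k=-V$ if $K=k$, and $X_k=-Q_0(V)$ otherwise. Then
$$R_k(u)=(1-\pi_k)R_0(u)+\pi_ku,\qquad d\le\pi_1+\pi_2 .$$
These curves are concave. As $\pi_k\to0$ they converge to $R_0$ in $C^2$ near $Q_0(q)$, so they are regular for $\pi_k\le\tau_0$.

Under the null take $\pi_1=\pi_2=\tau/4$. Under the alternative increase $\pi_2$ by $c_0\delta\sqrt\tau$. The divergence is at most $Cc_0^2/N$. Under the alternative $R_1\ge R_2$. On $[p/2,p]$ both curves exceed $q$, and they differ by at least $(\pi_2-\pi_1)(1-p)$. Hence $\theta$ and $\theta_{\rm AUC}$ are both at least $c\,\delta\sqrt\tau$.

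*(b) Two-way pAUC and FPR pAUC, unrestricted model.* Let $x=\min(\tau/2,c_0\delta)$. On $[0,p/2)$ put $R_1=q-x/2$ and $R_2=q-2x$, and let both equal one afterwards. Use Lemma S.1.1(ii), with $V$ uniform under the null and $V\sim T_x$ under the alternative.

Both laws have $d\le\tau$. Under the null, $\theta=\theta_{\rm FPR}=0$. Under the alternative, the first curve is above $q$ on $[0,p/2)$ and the second is below it. Thus $\theta=\beta px/4$ and $\theta_{\rm FPR}\ge pq/2$.

*(c) FPR pAUC, concave model.* Let $x=c_0\delta$, and let $Q_1$ be piecewise linear through $(0,0)$, $(q-x,pq/4)$ and $(1,1)$. Its first slope is at most $1/2$, and its second lies in $[1,1/(1-q)]$. Obtain $Q_2$ by replacing $Q_1$ with its chord on $[q-2x,q]$. Both functions are convex, and
$$Q_2\ge Q_1,\qquad x/4\le(Q_2-Q_1)(q-x)\le Cx,\qquad\int_0^1(Q_2-Q_1)\le Cx^2\le\tau/2 .$$

Again use Lemma S.1.1(ii), and change $V$ from uniform to $T_x$. This preserves concavity and keeps $d\le\tau$. Under the null, $\theta_{\rm FPR}=0$ because $Q_1=Q_2$ on $[q,1]$. Under the alternative, $\theta\ge0$ and the curves reach $q$ at $Q_k(q-x)<p$. Hence $\theta_{\rm FPR}\ge qx/4$.

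*(d) FPR pAUC, regular model.* Let $h=\sqrt\tau/2$. Put $V'=2q-V$ if $|V-q|<h$, and $V'=V$ otherwise. Define
$$X_1=-Q_0(V),\qquad X_2=-Q_0(V'),\qquad Y_1=Y_2=-W .$$
Under the null $V$ is uniform, so $R_1=R_2=R_0$. Under the alternative $V$ has distribution function $T^+$, where
$$T^\pm(v)=v\pm ah\,b\Big(\frac{v-q}h\Big),\qquad b(s)=(1-s^2)_+^3,\qquad a=\frac{c_0}{\sqrt{Nh}} .$$
Since $b$ is even, $V'$ then has distribution function $T^-$. The divergence is $a^2h\int(b')^2\le Cc_0^2/N$. Under both laws,
$$d\le2h\,P(|V-q|<h)=4h^2=\tau.$$

The condition $N\ge\tau^{-3/2}$ gives $a/h\le Cc_0$. Hence $|(T^\pm)'-1|$ and $|(T^\pm)''|$ are at most $Cc_0$. The inverse curves under the alternative are $Q_1=Q_0\circ(T^+)^{-1}$ and $Q_2=Q_0\circ(T^-)^{-1}$. For small $c_0$, their second derivatives lie in $[p/2,2p]$, and their first derivatives near $q$ are close to $pq$. So the alternative is regular.

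Finally, $T^+\ge T^-$ gives $\theta\ge0$, and $T^\pm(q)=q\pm ah$ gives $Q_2(q)-Q_1(q)\ge c\,ah$. Therefore $\theta_{\rm FPR}\ge c\,ah\ge c\,\delta\tau^{1/4}$. $\square$

## S.5 Proof of Theorem 4.4

Let $\eta=N^{-3/4}$, $s=p/4$ and $q'=(1+q)/2$. For large $N$, realize the following curves by Lemma S.1.1(ii), with $V$ uniform.

| | $[0,s)$ | $[s,2s)$ | $[2s,3s)$ | $[3s,1]$ |
|---|---|---|---|---|
| $R_1$ | $q$ | $q$ | $q'+\eta$ | $1$ |
| $R_2$ | $q-\eta$ | $q+\eta$ | $q'$ | $1$ |

Then $\theta=-s\eta+s\eta=0$.

Let $\mathbb V$ and $\mathbb W$ be the empirical distribution functions of $V$ and $W$. Put
$$f(v)=\{\mathbb V(v)-q\}_+,\qquad\hat s_j=\min\{p,\mathbb W(js)\}-\min\{p,\mathbb W(js-s)\}.$$
The definition of $\hat\theta$ gives
$$\hat\theta=\hat s_1\{f(q)-f(q-\eta)\}-\hat s_2\{f(q+\eta)-f(q)\}+\hat s_3\{f(q'+\eta)-f(q')\}.\tag{S.6}$$

Let $\hat\eta_1,\hat\eta_2,\hat\eta_3$ be the empirical masses of the three intervals of length $\eta$ in (S.6). Since $N\eta\to\infty$, each $\hat\eta_j/\eta$ tends to one in $L^2$. Also $\hat s_j\to s$ in probability, so the third term is $s\eta+o_p(\eta)$.

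The variable $\sqrt m\{\mathbb V(q)-q\}$ has a nondegenerate normal limit, while $\sqrt m\,\eta\to0$. Hence $|\mathbb V(q)-q|>\hat\eta_1+\hat\eta_2$ with probability tending to one. On this event, the first two terms of (S.6) either both vanish or sum to $\hat s_1\hat\eta_1-\hat s_2\hat\eta_2=o_p(\eta)$. So $\hat\theta/\eta\to s$ in probability. Since $|\hat\theta|\le\hat\eta_1+\hat\eta_2+\hat\eta_3$, the convergence also holds in $L^2$.

Formula (S.6) holds for a bootstrap replicate $\hat\theta_b$, with resampled frequencies. Under the joint law of the sample and the resample:

- each resampled $\hat\eta_j$ has mean $\eta$ and variance at most $2\eta/m$;
- the resampled $\hat s_j$ and $\mathbb V(q')$ tend to $s$ and $q'$ in probability;
- the resampled $\sqrt m\{\mathbb V(q)-q\}$ tends in distribution to $N\{0,2q(1-q)\}$.

The same argument therefore gives $\hat\theta_b/\eta\to s$ in $L^2$. For every $B\ge2$,
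$$E\,\widehat{\rm se}^{\,2}\le2E(\hat\theta_b-s\eta)^2=o(\eta^2).$$
Hence $P(|\hat\theta|>z_{1-\alpha/2}\,\widehat{\rm se})\to1$.

Using the trimmed Mann–Whitney statistic changes a replicate by at most $C/N$ times the largest multiplicity in the resample. This is $O(N^{-1}\log N)=o(\eta)$ in $L^2$, so the conclusion is the same.

It remains to smooth the law while keeping $\theta=0$. Fix $N$, replace the entry $q'+\eta$ by $q'+\eta'$, and add independent $N(0,\varsigma^2)$ noise to every score. By Lemma S.1.1(i), the resulting $\theta$ is continuous in $\eta'$, and it tends to $s(\eta'-\eta)$ as $\varsigma\to0$. For small $\varsigma$, the intermediate value theorem gives values $\eta'(\varsigma)\to\eta$ at which $\theta=0$.

As $\varsigma\to0$, the ranks of all scores in the sample agree with the original ranks with probability tending to one. The test depends only on these ranks and on the resampling indices. Choosing $\varsigma$ so that the agreement probability exceeds $1-1/N$ gives the required law $P_N$. $\square$
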